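# Alternative Theorems for Subspace Solutions of Quadratic Inequality Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We extend the alternative theorem of Jeyakumar, Lee and Li for two quadratic inequalities over a regular cone to subspaces of solutions and to any number of inequalities. Given $m\ge 2$ real quadratic forms, let $\kappa$ be the largest dimension of a subspace on which all of them are negative definite. Let $\nu$ be the least number of negative eigenvalues of a convex combination. For $m=2$, their homogeneous theorem says that $\kappa=0$ if and only if $\nu=0$. Without any assumption on the forms, we prove that $\kappa=\nu$ for $m=2$, that $\kappa\ge\lfloor\nu/2\rfloor$ for $m=3$, and that $\kappa\ge\lfloor \nu/h\rfloor-2$ for every $m$, where $h=\lceil m/2\rceil$. For every $m$ and $\nu$ we also construct diagonal forms with $\kappa\le\lceil\nu/h\rceil$. Thus the factor $\lceil m/2\rceil$ is optimal for each $m$, and the worst value of $\kappa$ is determined to within three. As consequences, we obtain an exact alternative theorem for two strict quadratic matrix inequalities and, under the Slater condition, a characterization of global optimality for an eigenvalue minimization problem with one quadratic matrix constraint.

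## 1 Introduction

Optimization and control often require several quadratic inequalities to hold on a whole subspace. This happens whenever the unknown is a matrix and the inequalities are understood in the semidefinite order [22]. A single quadratic form is negative definite on some $k$-dimensional subspace exactly when it has at least $k$ negative eigenvalues. For a system, one would like to decide the corresponding question from the eigenvalues of nonnegative combinations of the forms.

The classical alternative theorems treat $k=1$. Yuan [23] proved that two forms are simultaneously negative at some point unless a convex combination of them is positive semidefinite. This result is closely tied to Dines's theorem [8] and the S-lemma [20]. Jeyakumar, Lee and Li [14, Theorems 3.2 and 3.3] extended it to regular cones and to non-homogeneous functions on affine subspaces. Extensions to more inequalities under structural assumptions appear in [14, 11, 21], and recently in [13]. Without such assumptions, the multiplier must be allowed some negative eigenvalues. Chen and Yuan [7] showed that one negative eigenvalue suffices for three forms, and the topological theory of Agrachev and Lerario [1, 2] covers any number of forms.

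To describe the situation for subspaces, let $\kappa$ be the largest dimension of a subspace on which $m$ given forms are all negative definite. Let $\nu$ be the least number of negative eigenvalues of a convex combination. Clearly $\kappa\le\nu$. In the other direction, a quadratic map into $\mathbb R^m$ is surjective if each nonzero combination of its components has at least $m$ negative eigenvalues (see [1] and [6, Proposition 2]). After adding slack squares, this gives a solution whenever $\nu\ge m$. One can then pass to the vectors orthogonal to that solution for all $m$ forms and repeat, as is done for numerical ranges in [16]. Each step lowers $\nu$ by at most $m$, so $\kappa\ge\lfloor\nu/m\rfloor$. We know of no published bound for general $m$ with a better factor.

We show that the correct factor is $h=\lceil m/2\rceil$. Our contributions are as follows.

(i) For two forms we prove that $\kappa=\nu$. This yields an alternative theorem, an S-lemma and a global optimality criterion for quadratic matrix functions, the last two under the Slater condition. Their scalar cases are Theorem 3.3 and Corollaries 3.3 and 3.4 of [14].

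(ii) For three forms we prove that $\kappa\ge\lfloor\nu/2\rfloor$, and equality is attained for every even $\nu$. The case $\nu=2$ is the theorem of Chen and Yuan.

(iii) Our main result is that any $m$ forms satisfy
$$\kappa\ \ge\ \lfloor\nu/h\rfloor-2,$$
while for every $m$ and $\nu$ there are diagonal forms with $\kappa\le\lceil\nu/h\rceil$. We do not determine the best additive constant. For $m\ge4$ the gain concerns subspaces: for a single solution vector, the known condition $\nu\ge m$ is better than ours.

The identity in (i) is elementary. It should be regarded as a real, inequality version of the results of Amer [3] and of Li and Sze [17] on common isotropic subspaces of two forms. For (ii) and (iii), we choose all vectors of a basis at once, each with its own multiplier, by combining a fixed point argument with an Euler class. A combination of this kind is used in [12]. Euler classes of orthogonality conditions appear in Blagojević and Karasev [4], and Dyson's constant term [9] is applied to related non-vanishing questions by Karasev and Petrov [15]. Our extremal examples rest on the neighborliness of the moment curve [10].

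Section 2 collects notation and tools. Section 3 treats two inequalities and the associated optimization problem, and Section 4 treats three inequalities. Section 5 proves the general theorem and the optimality of its factor, and gives applications to joint ranges and eigenvalue optimization.

## 2 Preliminaries on Quadratic Forms

We write $S^n$ for the real symmetric $n\times n$ matrices, and $A\prec0$ (respectively $A\preceq0$) when $A$ is negative definite (respectively semidefinite). The eigenvalues of $A$ are $\theta_1(A)\le\dots\le\theta_n(A)=\theta_{\max}(A)$. For a subspace $S$, we denote by $\operatorname{ind}_S(A)$ the number of negative eigenvalues of the restriction of $x^TAx$ to $S$. It is the largest dimension of a subspace of $S$ on which this form is negative definite. Throughout, $m\ge2$ and
$$h=\lceil m/2\rceil,\qquad \Delta=\Big\{\lambda\in\mathbb R^m_+:\sum_l\lambda_l=1\Big\},\qquad A(\lambda)=\sum_{l=1}^m\lambda_lA_l .$$
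As in [14], a cone $K\subseteq\mathbb R^n$ is called *regular* if $K\cup(-K)$ is a subspace.

**Definition 2.1.** *Let $A_1,\dots,A_m\in S^n$, let $K$ be a regular cone, and put $S=K\cup(-K)$. A subspace $V\subseteq S$ is a* **solution subspace** *if $x^TA_lx<0$ for all $x\in V\setminus\{0\}$ and all $l$. We set*
$$\kappa=\max\{\dim V: V\text{ is a solution subspace}\},\qquad \nu=\min_{\lambda\in\Delta}\operatorname{ind}_S(A(\lambda)).$$

Quadratic forms are even. Hence $\kappa\ge1$ means that the strict system has a solution in $K$, and $\nu=0$ means that some convex combination is nonnegative on $K$. We always have $\kappa\le\nu$, and repeating one of the matrices changes neither number. By choosing a basis of $S$, we may assume in proofs that $S=\mathbb R^n$.

**Lemma 2.1.** (**Yuan's Lemma** [23]) *Let $A_1,A_2\in S^n$. If no convex combination of $A_1$ and $A_2$ is positive semidefinite, then some $x$ satisfies $x^TA_1x<0$ and $x^TA_2x<0$.*

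We use three facts about semialgebraic sets [5]. A compact semialgebraic set can be triangulated. A projection does not increase dimension. If all fibers of a semialgebraic set over a $d$-dimensional base have dimension at most $e$, then the set has dimension at most $d+e$.

For Euler classes we refer to [19]. The Euler class $e(E)$ is taken either modulo 2 or, for an oriented bundle, with integer coefficients. It is multiplicative under direct sums. For a real or complex line bundle it is the first Stiefel–Whitney or Chern class, respectively, and these classes are additive under tensor products.

The next lemma is a standard parametrized form of Brouwer's theorem; compare [12].

**Lemma 2.2.** (**Fixed Point Lemma**) *Let $E$ be a vector bundle with $e(E)\ne0$ over a closed manifold $M$, and let $D\subseteq\mathbb R^d$ be nonempty, compact and convex. Let $\varphi:D\times M\to D$ and $\sigma:D\times M\to E$ be continuous, with $\sigma(\xi,p)\in E_p$. Then there is $(\xi,p)$ such that $\varphi(\xi,p)=\xi$ and $\sigma(\xi,p)=0$.*

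*Proof.* Take a closed ball $B$, centered at $0$, that contains $D$ in its interior. Extend $\varphi$ and $\sigma$ to $B\times M$ using the nearest point projection onto $D$. For $t\in[0,1]$, the section
$$s_t(\xi,p)=\big(\xi-t\varphi(\xi,p),\ t\sigma(\xi,p)\big)$$
of $\mathbb R^d\oplus E$ has no zero on $\partial B\times M$. It therefore pulls the Thom class back to a class in $H^*(B\times M,\partial B\times M)$ that does not depend on $t$. For $t=0$, this class is the cross product of a generator of $H^d(B,\partial B)$ with $e(E)$, which is nonzero by the Künneth formula. If $s_1$ had no zero, the class would vanish. So $s_1$ has a zero, and there $\xi=\varphi(\xi,p)\in D$. □

## 3 Systems of Two Quadratic Inequalities

For two inequalities the alternative remains exact in every dimension. We prove this first for forms and then pass to quadratic matrix functions.

### 3.1 Homogeneous Systems

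**Theorem 3.1.** (**Yuan's Theorem for Subspaces**) *Let $A_1,A_2\in S^n$, let $K$ be a regular cone, let $S=K\cup(-K)$, and let $k\ge1$. Exactly one of the following holds.*

(i) *There is a solution subspace of dimension $k$.*

(ii) *$(\exists\lambda\in\mathbb R^2_+\setminus\{0\})\ \ \operatorname{ind}_S(\lambda_1A_1+\lambda_2A_2)\le k-1$.*

*In other words, $\kappa=\nu$.*

*Proof.* The two statements exclude each other because $\kappa\le\nu$. Suppose that (ii) fails and that $S=\mathbb R^n$. Put $A_t=(1-t)A_1+tA_2$.

By compactness, there is $\varepsilon>0$ with $\theta_k(A_t)\le-3\varepsilon$ for all $t\in[0,1]$. Replace each $A_l$ by a matrix within operator distance $\varepsilon$ of $A_l+\varepsilon I$. Then (ii) still fails, and every solution subspace of the new pair is one for the old pair. So we may assume that $A_1$ is invertible and that $\det(A_2-\zeta A_1)$ has $n$ distinct complex roots, since such pairs are dense.

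Suppose that $A_2v=\zeta A_1v$ and $A_2v'=\zeta'A_1v'$ with $\zeta\ne\zeta'$. Then $v^TA_1v'=v^TA_2v'=0$. Hence $\mathbb R^n$ is a direct sum of blocks that are mutually orthogonal for both forms. There is a line for each real root, and a plane spanned by $\operatorname{Re}v$ and $\operatorname{Im}v$ for each pair of non-real roots.

On such a plane, $v^TA_t\bar v=0$, so the restriction of $A_t$ has trace zero in the basis $\operatorname{Re}v,\operatorname{Im}v$. This restriction is nonzero, because $A_tv=(1-t+t\zeta)A_1v\ne0$. It therefore has exactly one negative eigenvalue for each $t$. By Lemma 2.1, the plane contains a vector on which both forms are negative.

On a line, the restriction of $A_t$ is an affine function of $t$. The set of $t\in[0,1]$ where it is negative is empty, or is $[0,1]$, or is an interval $[0,\alpha)$ with $0<\alpha\le1$, or is an interval $(\beta,1]$ with $0\le\beta<1$. Let $c$ be the number of planes plus the number of lines of the second type. These blocks supply $c$ vectors on which both forms are negative. If $c\ge k$, they span a solution subspace of dimension at least $k$.

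Otherwise, put $r=k-c$. Every $t\in[0,1]$ lies in at least $r$ of the intervals $[0,\alpha)$ and $(\beta,1]$. Taking $t=0$ and $t=1$ shows that there are at least $r$ intervals of each kind. Order their endpoints as $\alpha_1\ge\alpha_2\ge\cdots$ and $\beta_1\le\beta_2\le\cdots$. We claim that
$$\beta_{r+1-i}<\alpha_i,\qquad i=1,\dots,r.$$
If this failed for some $i$, then $t=\alpha_i$ would lie in at most $(i-1)+(r-i)=r-1$ intervals, which is impossible.

Thus $[0,\alpha_i)$ and $(\beta_{r+1-i},1]$ cover $[0,1]$. By Lemma 2.1, the plane spanned by the two corresponding lines contains a vector on which both forms are negative. We now have $c+r=k$ such vectors, mutually orthogonal for both forms. They span a solution subspace of dimension $k$. □

The case $k=1$ is [14, Theorem 3.2].

### 3.2 Non-Homogeneous Systems

A *quadratic matrix function of order $s$* is a map $F:\mathbb R^{n\times s}\to S^s$ of the form
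$$F(X)=\begin{pmatrix}X\\ I_s\end{pmatrix}^{T}H_F\begin{pmatrix}X\\ I_s\end{pmatrix},\qquad H_F=\begin{pmatrix}A_F&B_F\\ B_F^T&C_F\end{pmatrix}\in S^{n+s}.$$
Fix $X_0\in\mathbb R^{n\times s}$ and a subspace $S_0\subseteq\mathbb R^n$. Put
$$\mathcal A=\{X_0+Y:\text{ the columns of }Y\text{ lie in }S_0\},\qquad W=\{(X_0u+y,u):u\in\mathbb R^s,\ y\in S_0\}.$$

**Lemma 3.1.** *Let $1\le k\le s$, and consider finitely many quadratic matrix functions $F_l$ of order $s$. The forms $H_{F_l}$ are negative definite on a common $k$-dimensional subspace of $W$ if and only if there are $X\in\mathcal A$ and $U\in\mathbb R^{s\times k}$ such that $U^TF_l(X)U\prec0$ for all $l$. When $k=s$, the latter means that $F_l(X)\prec0$ for all $l$.*

*Proof.* Given $X$ and $U$, take the column space of $\binom{XU}{U}$. Conversely, write a basis of the subspace as the columns of $\binom{X_0U+Y}{U}$, where the columns of $Y$ lie in $S_0$. A small change of $U$ preserves negative definiteness and makes $U$ of rank $k$. Then $X=X_0+Y(U^TU)^{-1}U^T$ belongs to $\mathcal A$ and satisfies $XU=X_0U+Y$. □

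**Theorem 3.2.** (**Matrix Alternative Theorem**) *Let $F$ and $G$ be quadratic matrix functions of order $s$. Exactly one of the following holds.*

(i) *$(\exists X\in\mathcal A)\ \ F(X)\prec0,\ G(X)\prec0$.*

(ii) *$(\exists\lambda\in\mathbb R^2_+\setminus\{0\})\ (\forall X\in\mathcal A)\ \ \theta_{\max}(\lambda_1F(X)+\lambda_2G(X))\ge0$.*

*A multiplier $\lambda$ satisfies* (ii) *if and only if $\operatorname{ind}_W(\lambda_1H_F+\lambda_2H_G)\le s-1$.*

*Proof.* The last assertion is Lemma 3.1 for the single function $\lambda_1F+\lambda_2G$. Now apply Theorem 3.1 to $H_F$ and $H_G$ on $W$ with $k=s$, and use Lemma 3.1 for the pair $F,G$. □

**Corollary 3.1.** (**S-lemma for the Largest Eigenvalue**) *Suppose that $G(\hat X)\prec0$ for some $\hat X\in\mathcal A$. Then the following are equivalent.*

(i) *$X\in\mathcal A,\ G(X)\preceq0\ \Rightarrow\ \theta_{\max}(F(X))\ge0$.*

(ii) *$(\exists\lambda\ge0)\ (\forall X\in\mathcal A)\ \ \theta_{\max}(F(X)+\lambda G(X))\ge0$.*

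*Proof.* If $G(X)\preceq0$, then $F(X)\succeq F(X)+\lambda G(X)$, so (ii) implies (i). If (i) holds, Theorem 3.2 provides a multiplier $(\lambda_1,\lambda_2)$. Evaluating at $\hat X$ shows that $\lambda_1>0$, and we divide by $\lambda_1$. □

### 3.3 Global Optimality Conditions

Let $F$ and $G$ be quadratic matrix functions of order $s$, and let $R$ and $D$ be matrices of compatible sizes. Consider
$$(QMP)\qquad \min\ \theta_{\max}(F(X))\quad\text{s.t.}\quad G(X)\preceq0,\quad RX=D .$$
Here $S_0=\ker R$ and $W=\{(x,u):Rx=Du\}$.

**Corollary 3.2.** *Suppose that $R\hat X=D$ and $G(\hat X)\prec0$ for some $\hat X$. Let $\bar X$ be feasible, and put $\gamma=\theta_{\max}(F(\bar X))$. Then $\bar X$ is a global minimizer of $(QMP)$ if and only if there is $\lambda\ge0$ such that*
$$L=H_F+\lambda H_G-\gamma\operatorname{diag}(0,I_s)\quad\text{satisfies}\quad\operatorname{ind}_W(L)\le s-1 .$$
*In that case there are vectors $u\ne0$ and $\mu$ with*
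$$F(\bar X)u=\gamma u,\qquad\lambda G(\bar X)u=0,\qquad\big((A_F+\lambda A_G)\bar X+B_F+\lambda B_G\big)u+R^T\mu=0 .$$

*Proof.* The equivalence follows from Corollary 3.1, applied to $F-\gamma I_s$ and $G$, together with Lemma 3.1.

The form $L$ is nonpositive on the $s$-dimensional subspace $\{(\bar Xu,u):u\in\mathbb R^s\}$ of $W$. Since $\operatorname{ind}_W(L)<s$, this subspace meets the sum of the nonnegative eigenspaces of $L|_W$ in a nonzero vector $(\bar Xu,u)$. That vector lies in the kernel of $L|_W$. Pairing it with itself gives the first two equations, because $F(\bar X)-\gamma I_s\preceq0$ and $\lambda G(\bar X)\preceq0$. Pairing it with all $(y,0)$, $y\in\ker R$, gives the third. □

For $s=1$ this is the homogenized form of [14, Corollary 3.4]. For $s>1$, the matrix $A_F+\lambda A_G$ need not be positive semidefinite on $\ker R$.

**Example 3.1.** *Let $n=1$ and $s=2$, with no equality constraint, and let*
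$$F(X)=\operatorname{diag}(1,\tfrac12)-X^TX,\qquad G(X)=X^TX-I_2 .$$
*At $\bar X=(1,0)$ we have $\gamma=\frac12$ and $L=\operatorname{diag}(\lambda-1,\frac12-\lambda,-\lambda)$. This matrix has one negative eigenvalue when $\lambda=0$ and at least two when $\lambda>0$. So $\bar X$ is a global minimizer, its only multiplier is $\lambda=0$, and $A_F+\lambda A_G=-1$.*

## 4 Systems of Three Quadratic Inequalities

The block decomposition of Section 3 is not available for three or more forms. We replace it by a subspace that moves with the multiplier. The two lemmas below are also used in Section 5.

### 4.1 Moving Negative Subspaces

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. When $\mathbb F=\mathbb C$, we regard the real matrices $A_l$ as Hermitian matrices on $\mathbb C^n$.

**Lemma 4.1.** *Suppose that $A(\lambda)$ has at least $r$ negative eigenvalues for every $\lambda\in\Delta$. Let $N\ge1$, and assume one of the following:*

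(a) *$\mathbb F=\mathbb C$ and $N=r-h+1$;*

(b) *$\mathbb F=\mathbb R$, $m=3$ and $N=r-1$.*

*Then there is a continuous map $T:\Delta\to\mathbb F^{n\times N}$ such that $T(\lambda)^*A(\lambda)T(\lambda)\prec0$ for all $\lambda\in\Delta$.*

*Proof.* Let $P(\lambda)=\frac12(|A(\lambda)|-A(\lambda))$ be the negative part of $A(\lambda)$. It is continuous, semialgebraic and positive semidefinite. Its rank is at least $r$, and $PAP=-P^3$. It is therefore enough to find a continuous $Z:\Delta\to\mathbb F^{n\times N}$ such that $T=PZ$ has rank $N$ everywhere.

We begin with a general position statement. Put $b=\dim_{\mathbb R}\mathbb F$. Let $Z_0$ be a polynomial map, and let $\Gamma\subseteq\Delta$ be a semialgebraic set on which
$$b\,(\operatorname{rank}P(\lambda)-N+1)\ge m. \tag{4.1}$$
We claim that, for a dense set of constant matrices $Y$, the matrix $P(\lambda)(Z_0(\lambda)+Y)$ has rank $N$ for all $\lambda\in\Gamma$.

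Fix $\lambda\in\Gamma$. The map $Y\mapsto P(\lambda)(Z_0(\lambda)+Y)$ is an affine surjection onto the space of linear maps from $\mathbb F^N$ to the range of $P(\lambda)$. The non-injective maps in this space have real codimension $b(\operatorname{rank}P(\lambda)-N+1)\ge m$. Since $\dim\Delta=m-1$, the semialgebraic set of bad pairs $(\lambda,Y)$ has dimension at most $bnN-1$. Its projection to $\mathbb F^{n\times N}$ has empty interior, which proves the claim.

In case (a), condition (4.1) holds on all of $\Delta$, because $2h\ge m$. We apply the claim with $Z_0=0$.

In case (b), let $C=\{\lambda\in\Delta:\operatorname{rank}P(\lambda)=r\}$. This is a compact semialgebraic subset of a plane. Triangulating it and collapsing triangles along free edges shows that it has the homotopy type of a finite graph. Over $C$, the ranges of $P(\lambda)$ form a real vector bundle of rank $r$. A bundle of rank $r$ over a graph has $r-1$ everywhere independent sections. Using them as columns, we obtain a continuous $Z_1:C\to\mathbb R^{n\times N}$ such that $PZ_1$ has rank $N$.

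By the Stone–Weierstrass theorem and compactness, there is a polynomial map $Z_0$ such that $P(Z_0+Y)$ has rank $N$ on $C$ for all sufficiently small $Y$. (If $C$ is empty, take $Z_0=0$.) On $\Gamma=\Delta\setminus C$ the rank of $P$ is at least $r+1$, so (4.1) holds there. The claim supplies a small $Y$ for which $Z=Z_0+Y$ works on all of $\Delta$. □

A vector in the range of $T(\lambda)$ is only known to be negative for the single combination $A(\lambda)$. The next lemma chooses the multipliers so that the vectors are negative for every $A_l$, while further equations are solved at the same time.

**Lemma 4.2.** *Let $T$ be as in the conclusion of Lemma 4.1, let $q\ge1$, and put $M=(\mathbb FP^{N-1})^q$. Let $E$ be a vector bundle over $M$ with $e(E)\ne0$, and let $\sigma:\Delta^q\times M\to E$ be a continuous family of sections. Then there are $\lambda^1,\dots,\lambda^q\in\Delta$ and unit vectors $u_1,\dots,u_q\in\mathbb F^N$ such that $\sigma$ vanishes at $(\lambda^1,\dots,\lambda^q,[u_1],\dots,[u_q])$ and the vectors $z_i=T(\lambda^i)u_i$ satisfy*
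$$z_i^*A_lz_i<0\qquad\text{for all }i\text{ and }l.$$

*Proof.* Put $Q(z)=(z^*A_1z,\dots,z^*A_mz)$, and let $\Pi$ be the nearest point projection onto $\Delta$. Define $\varphi:\Delta^q\times M\to\Delta^q$ by
$$\varphi_i=\Pi\big(\lambda^i+Q(T(\lambda^i)u_i)\big),\qquad\|u_i\|=1 .$$
This is well defined, since multiplication by a unit scalar does not change $Q$. Lemma 2.2 gives a zero of $\sigma$ at which $\lambda^i=\Pi(\lambda^i+Q(z_i))$ for every $i$. The latter equation says that $\langle Q(z_i),\mu-\lambda^i\rangle\le0$ for all $\mu\in\Delta$. Taking $\mu$ to be the $l$-th vertex, we get $z_i^*A_lz_i\le z_i^*A(\lambda^i)z_i<0$. □

Below, $L_i$ denotes the tautological line bundle of the $i$-th factor of $M$.

### 4.2 Homogeneous Systems

**Theorem 4.1.** (**Chen–Yuan Theorem for Subspaces**) *Let $A_1,A_2,A_3\in S^n$, let $K$ be a regular cone, let $S=K\cup(-K)$, and let $k\ge1$. At least one of the following holds.*

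(i) *There is a solution subspace of dimension $k$.*

(ii) *$(\exists\lambda\in\mathbb R^3_+\setminus\{0\})\ \ \operatorname{ind}_S(A(\lambda))\le2k-1$.*

*In other words, $\kappa\ge\lfloor\nu/2\rfloor$.*

*Proof.* Suppose that (ii) fails and that $S=\mathbb R^n$. Lemma 4.1(b), with $r=2k$, gives $T$ with $N=2k-1$. Let $M=(\mathbb RP^{2k-2})^k$, with factors numbered $0,\dots,k-1$. Then
$$H^*(M;\mathbb Z/2)=(\mathbb Z/2)[w_0,\dots,w_{k-1}]/(w_0^{2k-1},\dots,w_{k-1}^{2k-1}),\qquad w_i=e(L_i).$$
Write $z_i=T(\lambda^i)u_i$ for $u_i\in L_i$. For $i<j$ and $l=1,2,3$, the expression $z_i^TA_lz_j$ is bilinear in $(u_i,u_j)$, so it defines a family of sections of $(L_i\otimes L_j)^*$. Let $E$ be the direct sum of these line bundles, and let $\sigma$ be the resulting family of sections. The Vandermonde expansion and its square modulo 2 give
$$e(E)=\prod_{i<j}(w_i+w_j)^3=\sum_{\pi,\tau}\ \prod_i w_i^{\pi(i)+2\tau(i)},$$
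where $\pi$ and $\tau$ range over the permutations of $\{0,\dots,k-1\}$.

Consider the monomial $\prod_iw_i^{k-1+i}$, which is nonzero in $H^*(M;\mathbb Z/2)$. Let $\tilde\pi,\tilde\tau,\tilde\iota\in\mathbb R^k$ be obtained from $\pi$, $\tau$ and the identity permutation by subtracting $(k-1)/2$ from every entry. The pair $(\pi,\tau)$ contributes to our monomial exactly when $2\tilde\tau=\tilde\iota-\tilde\pi$. The three vectors have the same Euclidean norm. The equality case of the triangle inequality therefore shows that the only solution is $\tilde\tau=\tilde\iota=-\tilde\pi$. So the monomial has coefficient $1$, and $e(E)\ne0$.

By Lemma 4.2, there are $z_0,\dots,z_{k-1}$ with $z_i^TA_lz_i<0$ and $z_i^TA_lz_j=0$ for all $i\neq j$ and all $l$. These vectors are independent and span a solution subspace. □

For $k=1$ this is the theorem of [7], and [14, Example 4.1] shows that the bound in (ii) is then optimal. For each $k$, Theorem 5.2 below gives three forms with $\nu=2k$ and $\kappa\le k$. Hence $\kappa=\nu/2$ is attained for every even $\nu$.

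## 5 Systems of Finitely Many Quadratic Inequalities

For general $m$, the class $\prod_{i<j}(w_i+w_j)^m$ can vanish modulo 2 in the dimensions that we need. We therefore construct the basis vectors in pairs, as real and imaginary parts of complex vectors. This gives an Euler class with integer coefficients.

**Theorem 5.1.** (**General Alternative Theorem**) *Let $A_1,\dots,A_m\in S^n$, let $K$ be a regular cone, let $S=K\cup(-K)$, and let $h=\lceil m/2\rceil$. For every even $k\ge2$, at least one of the following holds.*

(i) *There is a solution subspace of dimension $k$.*

(ii) *$(\exists\lambda\in\mathbb R^m_+\setminus\{0\})\ \ \operatorname{ind}_S(A(\lambda))\le h(k+1)-1$.*

*Consequently, $\kappa\ge\lfloor\nu/h\rfloor-2$.*

*Proof.* We may assume that $S=\mathbb R^n$. Repeating a matrix if necessary, we may also assume that $m=2h$. Suppose that (ii) fails, and write $k=2q$. Lemma 4.1(a), with $r=h(k+1)$, gives a complex map $T$ with $N=2hq+1$. Let $M=(\mathbb CP^{2hq})^q$. Then
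$$H^*(M;\mathbb Z)=\mathbb Z[y_1,\dots,y_q]/(y_1^{2hq+1},\dots,y_q^{2hq+1}),\qquad y_i=e(L_i^*).$$

Write $z_i=T(\lambda^i)u_i$ for $u_i\in L_i$. For each $l=1,\dots,2h$ we impose the equations
$$z_i^TA_lz_j=0\quad(i\le j),\qquad\qquad z_i^*A_lz_j=0\quad(i<j). \tag{5.1}$$
The first expression is complex bilinear. It defines a family of sections of $L_i^*\otimes L_j^*$, whose Euler class is $y_i+y_j$. The second is sesquilinear. It defines a family of sections of $\bar L_i^{\,*}\otimes L_j^*$, whose Euler class is $y_j-y_i$. The direct sum $E$ of all these line bundles therefore has
$$e(E)=\prod_i(2y_i)^{2h}\ \prod_{i<j}(y_j^2-y_i^2)^{2h}.$$

The coefficient of $\prod_iy_i^{2hq}$ in this polynomial is $2^{2hq}c$, where $c$ is the coefficient of $\prod_i\xi_i^{h(q-1)}$ in $\prod_{i<j}(\xi_j-\xi_i)^{2h}$. When $|\xi_i|=|\xi_j|=1$, we have $(\xi_j-\xi_i)^2/(\xi_i\xi_j)=-|\xi_j-\xi_i|^2$. Integrating over the unit torus with normalized measure gives
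$$c=\int\prod_{i<j}\Big(\frac{(\xi_j-\xi_i)^2}{\xi_i\xi_j}\Big)^{h}=\pm\int\prod_{i<j}|\xi_j-\xi_i|^{2h}\ \ne\ 0 .$$
The last integral is Dyson's constant term [9]; only its positivity is needed. Thus $e(E)\ne0$.

By Lemma 4.2, there are $z_1,\dots,z_q\in\mathbb C^n$ that satisfy (5.1) and $z_i^*A_lz_i<0$ for all $i$ and $l$. For $a\in\mathbb C^q$, define the real vector $v(a)=\sum_i(a_iz_i+\bar a_i\bar z_i)$. Since each $A_l$ is real and symmetric, (5.1) gives
$$v(a)^TA_l\,v(a)=2\sum_{i=1}^q|a_i|^2\,z_i^*A_lz_i<0\qquad(a\ne0).$$
The real-linear map $a\mapsto v(a)$ is therefore injective, and its range is a solution subspace of dimension $2q=k$. This proves (i).

For the last assertion, let $j=\lfloor\nu/h\rfloor-2$ and suppose that $j\ge1$. Choose the even number $k\in\{j,j+1\}$. Then $h(k+1)\le h(j+2)\le\nu$, so (ii) fails and $\kappa\ge k\ge j$. □

### 5.1 Optimality of the Factor

The factor $h$ cannot be lowered for any $m$, even for diagonal matrices. In particular, the Z-matrix hypothesis of [14, Theorem 5.2], which restores the exact alternative for $k=1$, does not improve this factor.

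**Theorem 5.2.** *For all $m\ge2$ and $r\ge1$ there are $m$ diagonal matrices for which, with $K$ the whole space, $\nu=r$ and $\kappa\le\lceil r/h\rceil$.*

*Proof.* It suffices to construct $2h-1$ matrices, since one can be repeated when $m$ is even. Put $d=r+h-1$. The variables are $x\in\mathbb R^d$ and $w_1,\dots,w_{3d}\in\mathbb R^r$. To a real polynomial $p$ of degree at most $2h-2$ we associate the diagonal form
$$f_p(x,w)=\sum_{a=1}^{3d}p(a)\|w_a\|^2-\sum_{j=1}^dp(3j-1)\,x_j^2 .$$
Let $p_1,\dots,p_{2h-1}$ be the Lagrange basis for the nodes $1,\dots,2h-1$, and let $A_l$ be the matrix of $f_{p_l}$. Then $A(\lambda)$ is the matrix of $f_p$, where $p$ is determined by $p(l)=\lambda_l$.

We first show that $\nu=r$. Let $p\ne0$. If $p(a)<0$ for some $a\in\{1,\dots,3d\}$, then the block $w_a$ supplies $r$ negative eigenvalues. Suppose instead that all these values are nonnegative.

If $p(3j-1)=0$, then $p$ has at least two zeros in $[3j-2,3j]$, counted with multiplicity. Indeed, if the zero at $3j-1$ is simple, then $p$ changes sign there and must vanish again by one of the endpoints. These intervals are disjoint, so $p(3j-1)=0$ for at most $h-1$ indices $j$. Hence $f_p$ has at least $d-(h-1)=r$ negative eigenvalues. The polynomial $p(t)=\prod_{j=1}^{h-1}(t-3j+1)^2$ corresponds to a nonzero nonnegative multiplier and gives exactly $r$. Thus $\nu=r$.

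Now let $V$ be a solution subspace. Consider the polynomial curves
$$v(t)=(x(t),w(t))=\sum_{i=0}^{h-1}t^iv_i,\qquad v_i\in V .$$
They form a space of dimension $h\dim V$. The functions $x_j(t)^2$ and $\|w_a(t)\|^2$ have degree at most $2h-2$, so Lagrange interpolation gives
$$\sum_{l=1}^{2h-1}f_{p_l}(v(l))=\sum_{a=1}^{3d}\|w_a(a)\|^2-\sum_{j=1}^dx_j(3j-1)^2 .$$
A nonzero curve cannot vanish at all $2h-1$ nodes, so for such a curve the left side is negative. The linear map $v\mapsto(x_j(3j-1))_{j=1}^d$ is therefore injective. It follows that $h\dim V\le d$, that is, $\dim V\le\lceil r/h\rceil$. □

Combining Theorems 5.1 and 5.2 gives the following.

**Corollary 5.1.** *Let $m\ge2$ and $r\ge1$. Among all systems of $m$ real quadratic forms with $\nu\ge r$, in any number of variables, the least value of $\kappa$ lies between $\lfloor r/h\rfloor-2$ and $\lceil r/h\rceil$. Its ratio to $r$ tends to $1/\lceil m/2\rceil$ as $r\to\infty$.*

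The classical Hopf map shows that the additive term in Theorem 5.1 cannot be removed altogether. We do not know whether $2$ can be replaced by $1$.

**Example 5.1.** *For $x=(z,w)\in\mathbb C^2=\mathbb R^4$, let*
$$g(x)=(|z|^2-|w|^2,\ 2\operatorname{Re}z\bar w,\ 2\operatorname{Im}z\bar w),\qquad g_4=-g_1-g_2-g_3 .$$
*Consider the four forms $g_l(x)-\frac16\|x\|^2$. The form $\mu^Tg$ has eigenvalues $\pm\|\mu\|$, each twice, so $\nu\ge2$. At a solution with $\|x\|=1$ we would have $|g_l(x)|<\frac12$ for $l=1,2,3$. This contradicts $\|g(x)\|=1$. Thus $\kappa=0<\lfloor\nu/2\rfloor$.*

### 5.2 Non-Homogeneous Systems and Joint Ranges

Define $\rho(2,k)=k$ and $\rho(3,k)=2k$. For $m\ge4$, let $\rho(m,k)=h(k+1)$ if $k$ is even and $\rho(m,k)=h(k+2)$ if $k$ is odd. Theorems 3.1, 4.1 and 5.1 give
$$\nu\ge\rho(m,k)\quad\Longrightarrow\quad\kappa\ge k. \tag{5.2}$$

**Corollary 5.2.** *Let $F_1,\dots,F_m$ be quadratic matrix functions of order $s\ge\rho(m,k)$, and let $\mathcal A$ be as in Section 3.2. Suppose that for each $\lambda\in\Delta$ the inequality $\sum_l\lambda_lF_l(X)\prec0$ has a solution in $\mathcal A$. Then there are $X\in\mathcal A$ and a $k$-dimensional subspace of $\mathbb R^s$ on which every $F_l(X)$ is negative definite.*

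*Proof.* By Lemma 3.1, the forms $H_{F_l}$ have $\nu\ge s$ on $W$. Apply (5.2), and then Lemma 3.1 again. □

This leads to a result of Dines type. For $A_1,\dots,A_m\in S^n$ and a regular cone $K$, let
$$\Omega_k=\{y\in\mathbb R^m:\ X^TA_lX\prec y_lI_k\ \text{ for all } l,\text{ for some }X\in\mathbb R^{n\times k}\text{ with columns in }K\cup(-K)\}.$$
Thus $\Omega_1$ is the joint range of the forms over $K$, plus $\operatorname{int}\mathbb R^m_+$.

**Corollary 5.3.** *The convex hull of $\Omega_{\rho(m,k)}$ is contained in $\Omega_k$. In particular, $\Omega_k$ is convex when $m=2$.*

*Proof.* Put $s=\rho(m,k)$, and let $y\in\operatorname{conv}\Omega_s$. For each $\lambda\in\Delta$ there is $y'\in\Omega_s$ with $\lambda^Ty'\le\lambda^Ty$. So the functions $F_l(X)=X^TA_lX-y_lI_s$ satisfy the hypothesis of Corollary 5.2, with $X_0=0$ and $S_0=K\cup(-K)$. We obtain $X$ and $U\in\mathbb R^{s\times k}$ with $U^TU=I_k$ and $(XU)^TA_l(XU)\prec y_lI_k$ for all $l$. Hence $y\in\Omega_k$. □

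### 5.3 Application to Eigenvalue Optimization

For $A_1,\dots,A_m\in S^n$ and $1\le k\le n$, consider the subspace problem and its Lagrangian bound:
$$\gamma_k=\min_{\dim V=k}\ \max_{x\in V,\ \|x\|=1}\ \max_l\ x^TA_lx,\qquad\qquad\delta_k=\max_{\lambda\in\Delta}\theta_k(A(\lambda)).$$

**Corollary 5.4.** *If $\rho(m,k)\le n$, then $\delta_k\le\gamma_k\le\delta_{\rho(m,k)}$. In particular, $\gamma_k=\delta_k$ for two matrices and every $k\le n$.*

*Proof.* Fix $\gamma\in\mathbb R$ and consider the matrices $A_l-\gamma I$. They have $\kappa\ge k$ exactly when $\gamma_k<\gamma$, and $\nu\ge j$ exactly when $\delta_j<\gamma$. The two inequalities now follow from $\kappa\le\nu$ and (5.2). □

For $m=2$ and $k=1$, this is the eigenvalue form of Yuan's theorem studied in [18].
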